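# Plane Wave Synthesis from Data of Bounded Variation in Two Variables: Supremum Error 1/L up to an Unavoidable Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider functions of two variables that are integrals, over all directions, of plane waves of total variation at most 1. For every $L\ge2$ we use a Besicovitch set to construct a smooth function of this kind whose distance from every sum of $L$ continuous plane waves, in the supremum norm on the unit disc, is at least $c\sqrt{\log L}/L$. We also prove that the error $C(\log L)^6/L$ is always attainable, with directions that depend on the function and with no assumption on derivatives. The best earlier upper bound known to us is $O(L^{-3/4})$. For Schwartz functions whose spectrum lies in an annulus with radii in ratio 4, the worst-case order is exactly $\sqrt{\log L}/L$.

**Keywords**

Supremum norm, plane waves, ridge functions, total variation, Radon transform, Besicovitch set, lower bound, feedforward networks.

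## I. Introduction

The inverse Radon transform was used to construct neural networks by Carroll and Dickinson [2] and by Ito [3]. Ciesielski, Sacha and Cios [1] turned it into a synthesis method with a bound on the maximum error. In one variable they approximate a continuous function of total variation $T$ by $N$ sigmoids with error $O(T/N)$. In two variables they replace the target by $L$ plane waves, spend $\eta$ neurons on each, and obtain the error

$$\frac{\alpha}{L}+\frac{\beta}{\eta}.\tag{1}$$

Here $\beta$ is proportional to the largest total variation of a plane wave. The constant $\alpha$ bounds a derivative of the back projection data with respect to the direction, and it has no counterpart in one variable. This suggests a question: can $\alpha$ be replaced by a multiple of $\beta$?

Bounds that depend only on the variation are known, but they decrease more slowly than $1/L$. Barron [4] obtained the order $N^{-1/2}$ in the supremum norm. Makovoz [5] improved the exponent under a Fourier condition that is uniform over directions. Ma, Siegel and Xu [6] used a discrepancy theorem of Matoušek [7] to reach $N^{-3/4}$ for all functions of bounded variation with respect to half-planes. On that class the exponent $3/4$ is optimal for step units [8], and for sigmoids of bounded variation with bounded sum of absolute output weights [9]. Since a neuron is a plane wave, these results give $O(L^{-3/4})$ in our problem.

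Approximation by arbitrary plane waves has been studied for Sobolev classes [10], [11], [12]. Those upper bounds do not apply here, because a bound on the variation is invariant under dilations and gives no common modulus of continuity.

We show that the answer to the question is negative, but only by a logarithmic factor. Let $\mathcal V$ be the class, defined in Section II, of integrals of plane waves of variation at most 1. Let $\operatorname{err}_L(f,\mathbb D)$ be the best error of approximating $f$ by $L$ continuous plane waves on the unit disc $\mathbb D$. Then, for $L\ge2$,

$$c\,\frac{\sqrt{\log L}}{L}\;\le\;\sup_{f\in\mathcal V}\operatorname{err}_L(f,\mathbb D)\;\le\;C\,\frac{(\log L)^6}{L}.\tag{2}$$

The lower bound applies to every network

$$\mathcal N_N(x)=c_0+\sum_{i=1}^N c_i\,\phi(w_{i0}+w_{i1}x_1+w_{i2}x_2),\tag{3}$$

whatever its weights and its continuous transfer function $\phi$. We know of no earlier lower bound of order larger than $1/L$ for arbitrary plane waves on this class.

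The upper bound is obtained in three stages. First, functions with a single length scale are approximated by random plane waves, and the peaks of the error are repeatedly cut off and approximated again. Second, an arrangement of lines, which may have arbitrarily many scales, is split into such functions. The directions are chosen so that errors from different scales do not accumulate. Third, $f$ is reduced to arrangements of lines by repeated halving.

Several ideas are borrowed. Wave packets along a Besicovitch set come from Fefferman [13]. Our set modifies those of Sawyer [14] and Keich [15]. Functions with vanishing projections in finitely many directions were studied by Logan [16]. The first stage of the upper bound uses Córdoba's estimate for crossing strips [17], a truncation scheme like that of Lyubarskii and Vershynin [18], and a stopping argument like that of Hoffmann-Jørgensen [19]. The second uses heavy paths in trees [20], and the third uses the halving method of [21].

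Section II fixes the notation. Sections III and IV give the upper bounds, and Section V gives the example behind the lower bound. Section VI states what remains open. All proofs are collected in the Appendix.

## II. Plane Wave Decomposition

The letters $c,C$ denote positive absolute constants that may change from line to line. Put $\omega_\theta=(\cos\theta,\sin\theta)$ for $\theta\in[0,\pi)$. Distances between directions are taken modulo $\pi$. A *plane wave* is a function $g(\omega_\theta\cdot x)$, and $g$ is its *profile*. For $\Omega\subset\mathbf R^2$ let

$$\operatorname{err}_L(f,\Omega)=\inf\ \sup_{x\in\Omega}\Big|f(x)-\sum_{l=1}^L g_l(\omega_{\theta_l}\cdot x)\Big|,$$

where the infimum is over all directions and all continuous profiles.

For *data* $b(t,\theta)$ put

$$Bb(x)=\int_0^\pi b(\omega_\theta\cdot x,\theta)\,d\theta,\qquad T(b)=\sup_\theta\operatorname{Var}_{\mathbf R}b(\cdot,\theta).$$

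The class $\mathcal V$ consists of the functions $Bb$, where $b$ is bounded and uniformly continuous and $T(b)\le1$.

We write $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$ and call the support of $\hat f$ the *spectrum* of $f$. Every Schwartz function satisfies $f=Bb_f$, where

$$b_f(t,\theta)=\frac1{4\pi^2}\int_{\mathbf R}|\tau|\,\hat f(\tau\omega_\theta)\,e^{i\tau t}\,d\tau.\tag{4}$$

Up to normalization, $b_f$ is the back projection data of [1], and $T(b_f)$ plays the role of $\beta$ in (1). The function $b_f$ is bounded and uniformly continuous, and $T(b_f)<\infty$.

## III. Approximation at a Single Scale

Later we shall approximate many functions with one set of directions. We therefore consider a finite family of data $b_\nu$ with values in a Euclidean space. No constant depends on the size of the family or the dimension of that space. Put

$$\mathcal E(\theta)=\sum_\nu\int_{\mathbf R}|b_\nu(t,\theta)|^2dt,$$

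and call $\int_0^\pi\mathcal E$ the *energy* of the family.

### A. Random Directions

**Lemma 1:** There is an absolute constant $C_0$ with the following property. Suppose that every $b_\nu(\cdot,\theta)$ has spectrum in $[-4,4]$ and that the energy is at most $E$. Let $n\ge2$ and $A\ge C_0\sqrt{E\log n}/n$. Draw $\theta_1,\dots,\theta_n$ independently with the density $\varrho$ proportional to $1+\mathcal E/E$, and put

$$g_{\nu,\theta}=\frac{b_\nu(\cdot,\theta)}{n\varrho(\theta)},\qquad Y_\nu(x)=Bb_\nu(x)-\sum_{i=1}^n g_{\nu,\theta_i}(\omega_{\theta_i}\cdot x).$$

Then

$$\sum_\nu\sup|g_{\nu,\theta}|^2\le\Big(\frac A{12}\Big)^2\ \text{ for every }\theta,\qquad \mathbf E\sum_\nu\int_{\{|Y_\nu|>A\}}|Y_\nu|^2\,dx\le\frac E{64}.\tag{5}$$

□

### B. Removing the Peaks

Put $r_{-1}=1$ and $r_k=4-2/(k+1)$ for $k\ge0$. Let $P_k$ be the radial Fourier multiplier given by a standard smooth cutoff $0\le\chi_k\le1$, equal to 1 for $|\xi|\le r_{k-1}$ and to 0 for $|\xi|\ge r_k$. Its kernel and the gradient of its kernel are at most $C(k+1)^C(1+|y|)^{-4}$.

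For $h\in L_1\cap L_2$, formula (4) gives $P_kh=Bb$, where

$$b(t,\theta)=\int\kappa_k(t-\omega_\theta\cdot y)\,h(y)\,dy,\qquad|\kappa_k(t)|+|\kappa_k'(t)|\le\frac{C(k+1)^C}{1+t^2}.\tag{6}$$

Here $\hat\kappa_k(\tau)=|\tau|\chi_k(|\tau|)/2\pi$. Plancherel's theorem in polar coordinates gives

$$\int_0^\pi\!\!\int|b|^2\,dt\,d\theta\le\|h\|_2^2,\qquad\int|b(t,\theta)|^2dt\le C\|h\|_1^2.\tag{7}$$

The peaks of $Y_\nu$ therefore yield new data of smaller energy, and Lemma 1 can be iterated.

**Lemma 2:** Let $L=4^K$ with $K\ge1$. Suppose that every $b_\nu(\cdot,\theta)$ has spectrum in $[-2,2]$ and that the energy is at most $E$. Put

$$A=C_0\sqrt{E\log L}/L.\tag{8}$$

Then there are sums of plane waves $G_\nu$ with $\sup|Bb_\nu-G_\nu|\le CA$. They use a common set of at most $2L$ directions, and their profiles have spectrum in $[-4,4]$. □

**Theorem 3:** Let $f$ be a Schwartz function with spectrum in $\{\lambda/2\le|\xi|\le2\lambda\}$ for some $\lambda>0$. Then, for $L\ge2$,

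$$\operatorname{err}_L(f,\mathbf R^2)\le C\,T(b_f)\,\frac{\sqrt{\log L}}{L}.$$

□

## IV. Approximation at All Scales

Adding the bounds of Theorem 3 over dyadic scales gives nothing for $\mathcal V$, because the number of scales is unbounded. We must also control where the errors occur. Up to and including Proposition 6, $L=4^K$ is larger than a suitable absolute constant, and

$$\delta=L^{-20},\qquad Q=L^{100},\qquad w=Q^{2K+1}.$$

Note that $\log w\le C\log^2L$.

### A. Generic Directions

Let $V\subset\mathbf R^2$ have at most $L^4$ points. Abbreviate $\omega_{\theta_i}$ to $\omega_i$ and put

$$\Delta=\sin(\theta_2-\theta_3)\,\omega_1\cdot v_1+\sin(\theta_3-\theta_1)\,\omega_2\cdot v_2+\sin(\theta_1-\theta_2)\,\omega_3\cdot v_3.$$

A finite set $\Theta$ of directions is *generic* if each of the following holds for all distinct $\theta_i\in\Theta$ and all $v_i\in V$ that occur in it:

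$$|\sin(\theta_1-\theta_2)|\ge\delta,\quad|\omega_1\cdot(v_1-v_2)|\ge\delta|v_1-v_2|,\quad|\Delta|\ge\delta^3\operatorname{diam}\{v_1,v_2,v_3\}.\tag{9}$$

These conditions do not change when $V$ is dilated.

**Lemma 4:** Let $\Theta$ be generic, with at most $3L$ elements.

(a) The directions $\theta$ for which $\Theta\cup\{\theta\}$ is not generic have measure at most $CL^{-6}$.

(b) If $\theta_1,\theta_2,\theta_3\in\Theta$ are distinct, $v_i\in V$, and $|\omega_i\cdot(x-v_i)|\le s$ for $i=1,2,3$, then $|x-v_i|\le Qs$ for $i=1,2,3$. □

**Lemma 5:** Let $\Theta_0$ be a generic set of $L$ directions. Let $A\le L$ and $E$ be related by (8). For each $\nu$, let $V_\nu$ be a subset of a dilate of $V$, and let $h_\nu$ be a vector function that vanishes outside the $Q$-neighborhood of $V_\nu$. Assume that $\sum_\nu\|h_\nu\|_2^2\le E$ and that $|h_\nu|>A$ wherever $h_\nu\ne0$.

Then Lemma 2 for the functions $P_0h_\nu$ holds with $G_\nu(y)=\sum_{\theta\in\Theta_1}g_{\nu,\theta}(\omega_\theta\cdot y)$, where:

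(a) $\Theta_1$ is disjoint from $\Theta_0$, and $\Theta_0\cup\Theta_1$ is generic;

(b) $\sum_\nu\sup|g_{\nu,\theta}|^2\le A^2$ for each $\theta\in\Theta_1$;

(c) $\operatorname{Var}g_{\nu,\theta}\le L^5$, and $|g_{\nu,\theta}(t)|\le L^{-50}$ whenever $\operatorname{dist}(t,\omega_\theta\cdot V_\nu)>w$;

(d) a coordinate that vanishes identically in $h_\nu$ also vanishes in every $g_{\nu,\theta}$. □

### B. Arrangements of Lines

We identify a line with an affine function $\ell(x)=\omega_\ell\cdot x-t_\ell$, where $\omega_\ell=\omega_{\theta_\ell}$.

**Proposition 6:** Let $L\le M\le L^2$. Let $\mathcal L$ be a set of at least two lines whose directions are at least $\pi/M$ apart. Then there are sums of plane waves $R_\ell$, $\ell\in\mathcal L$, such that

$$\Big(\sum_{\ell\in\mathcal L}|\operatorname{sgn}\ell(x)-R_\ell(x)|^2\Big)^{1/2}\le C\sqrt{M/L}\,(\log L)^{17/4}$$

at every point $x$ that does not lie on two of the lines. These sums use a common set of at most $3L$ directions, and their profiles have variation at most $L^C$. □

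Nothing is assumed about the thresholds $t_\ell$. This is why the next bound involves no derivative of the data.

**Theorem 7:** For every $f\in\mathcal V$ and $L\ge2$,

$$\operatorname{err}_L(f,\mathbf R^2)\le C\,\frac{(\log L)^6}{L}.$$

□

## V. Example

We now construct a function for which a logarithmic factor is necessary. Given $L\ge2$, choose $m=2^q$ with $2L\le m<4L$.

STEP 1: *The lines.* For $0<u<1/2$ let $X(u)$ be $-\cot2\pi u$, truncated to $[-\sqrt q,\sqrt q]$. Put $X(0)=-\sqrt q$, and $X(u)=\sqrt q$ for $u\ge1/2$. For $\epsilon\in\{0,1\}^q$ define

$$y_\epsilon(x_1)=\sum_{i=1}^q\epsilon_i2^{-i}\big(x_1-X(i/q)\big)=s_\epsilon x_1+t_\epsilon.$$

The slopes $s_\epsilon$ are $0,1/m,\dots,(m-1)/m$.

STEP 2: *The wave packets.* Fix nonzero real Schwartz functions $a_1$ and $a_2$, with spectra in $[-1/4,1/4]$ and $\{1\le|\tau|\le2\}$ respectively. Put

$$\varphi_\epsilon(x)=a_1(x_1)\,a_2\big(m(x_2-y_\epsilon(x_1))\big).$$

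STEP 3: *The function.* Let $f_0=m^{-1}\sum_\epsilon\varphi_\epsilon$ and $f(x)=c\,f_0(Rx)$, where $c$ is a small absolute constant and $R$ is sufficiently large in terms of $L$.

**Theorem 8:** The function $f$ is a Schwartz function with spectrum in an annulus $\{\lambda/2\le|\xi|\le2\lambda\}$. It satisfies $T(b_f)\le1$ and

$$\operatorname{err}_L(f,\mathbb D)\ge c\,\frac{\sqrt{\log L}}{L}.$$

□

Thus Theorem 3 is sharp, and Theorems 7 and 8 together give (2).

**Corollary 9:** (a) For every $N\ge2$ there is a Schwartz function $f$ with $T(b_f)\le1$ such that every network (3) with continuous $\phi$ has error at least $c\sqrt{\log N}/N$ on $\mathbb D$.

(b) There is an analytic, strictly increasing sigmoid $\phi$ such that, for every $f\in\mathcal V$ and $N\ge6$, some network (3) has error at most $C(\log N)^6/N$ on $\mathbb D$. □

## VI. Remarks

### A. Information about the function

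On $\mathbb D$ only the variation of $b(\cdot,\theta)$ over $[-1,1]$ matters, since the data can be continued by constants outside this interval.

The directions in Theorems 3 and 7 depend on $f$. The proof of Theorem 7 uses the largest variation over all directions, as does the constant $\beta$ of [1]. We do not know whether the mean variation would suffice. The lower bound holds for that larger class as well.

### B. Complexity of the method

Theorem 7 counts plane waves. Its profiles may be complicated, and it does not improve the known number of ramp or hyperbolic tangent neurons. Corollary 9(b) relies on a specially constructed sigmoid and places no bound on the weights.

We have not determined the exact logarithmic factor for the whole class $\mathcal V$. The exponent 6 has not been optimized. All the results concern two input variables.

## VII. Conclusions

In two variables, the term $\alpha/L$ of (1) cannot be replaced by $C\beta/L$, however the plane waves are chosen. An example built on a Besicovitch set forces the additional factor $\sqrt{\log L}$, and this factor is exact for functions with spectrum in one annulus.

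The loss is never more than a power of $\log L$. A uniform bound on the variation of the back projection data gives the error $L^{-1+o(1)}$ with $L$ plane waves, in place of the $L^{-3/4}$ supplied by step units.

## APPENDIX

**Proof of Lemma 1:** A function $g$ with spectrum in $[-4,4]$ satisfies $\sup|g|^2\le2\int|g|^2$. Also $\varrho\ge(1+\mathcal E/E)/5$. Hence

$$\sum_\nu\sup|g_{\nu,\theta}|^2\le\frac{50\,\mathcal E}{n^2(1+\mathcal E/E)^2}\le\frac{13E}{n^2}.$$

This gives the first claim when $C_0$ is large.

Fix $\nu$ and $x$. The vector $Y=Y_\nu(x)$ is a sum of independent centered terms of length at most $A/6$. Their total variance is at most

$$W=W_\nu(x)=\int_0^\pi z_\nu(\omega_\theta\cdot x,\theta)\,d\theta,\qquad z_\nu=\frac{|b_\nu|^2}{n\varrho}.$$

Let $r\ge A$. Stop the partial sums each time they have moved by at least $r/6$ since the previous stop. Each such move has length at most $r/3$, so $|Y|\ge r$ requires three stops. By independence and Kolmogorov's maximal inequality, each stop has conditional probability at most $36W/r^2$. Thus $\mathbf P(|Y|\ge r)\le(36W/r^2)^3$. Integrating in $r$, and using also $\mathbf E|Y|^2\le W$, we get

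$$\mathbf E\,|Y|^2\mathbf 1_{\{|Y|>A\}}\le C\min(W,\,W^3/A^4).\tag{10}$$

Put $\mu=10E/n$. Then $z_\nu\le\mu$, and $\sum_\nu\int z_\nu(t,\theta)\,dt\le\mu$ for every $\theta$. Let $\lambda>0$ and write $W_\nu^2$ as an integral over pairs $(\theta,\theta')$. Pairs at distance less than $\lambda/(4\mu)$ contribute at most $\lambda W_\nu/2$. Where $W_\nu>\lambda$, this is at most $W_\nu^2/2$. For the other pairs use

$$\int z_\nu(\omega_\theta\cdot x,\theta)\,z_\nu(\omega_{\theta'}\cdot x,\theta')\,dx=\frac{\int z_\nu(t,\theta)\,dt\int z_\nu(t,\theta')\,dt}{|\sin(\theta-\theta')|}.$$

It follows that

$$\sum_\nu\int_{\{W_\nu>\lambda\}}W_\nu^2\,dx\le C\mu^2\log(2+\mu/\lambda).\tag{11}$$

The minimum in (10) is at most $A^{-2}\sum_{s\ge0}2^{1-s}W^2\mathbf 1_{\{W>2^{-s}A^2\}}$. By (11), the expectation in (5) is therefore at most

$$C\mu^2A^{-2}\log(2+\mu/A^2).$$

For large $C_0$ we have $\mu/A^2\le n$, so this is at most $CE/C_0^2\le E/64$. □

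**Proof of Lemma 2:** Put $n_k=L/2^k$, $E_k=E/16^k$ and $A_k=A/2^k$. Then $A_k=C_0\sqrt{E_k\log L}/n_k$. Start with $b^0_\nu=b_\nu$.

Let $0\le k<K$, and suppose that the data $b^k_\nu$ have energy at most $E_k$ and spectrum in $[-r_k,r_k]$. Apply Lemma 1 with $n_k,E_k,A_k$. Denote the sums of plane waves by $G_\nu^k$ and the errors by $Y^k_\nu$, and put

$$h^{k+1}_\nu=Y^k_\nu\,\mathbf 1_{\{|Y_\nu^k|>A_k\}}.$$

With probability at least $3/4$ we have $\sum_\nu\|h_\nu^{k+1}\|_2^2\le E_{k+1}$. Fix such an outcome. Then $h_\nu^{k+1}$ is also integrable. Let $b_\nu^{k+1}$ be the data (6) of $P_{k+1}h_\nu^{k+1}$. By (7), the induction continues.

Since $P_{k+1}Y_\nu^k=Y_\nu^k$, we have

$$Bb_\nu^k-G_\nu^k=P_{k+1}(Y_\nu^k-h_\nu^{k+1})+Bb_\nu^{k+1}.$$

The first term on the right is at most $C(k+2)^CA/2^k$. At the last step, $|Bb^K_\nu|\le C\sqrt{E_K}=C\sqrt E/L$. Summing over $k$ proves the lemma with $G_\nu=\sum_{k<K}G_\nu^k$. The number of directions is at most $\sum_k n_k\le2L$. □

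**Proof of Theorem 3:** After a dilation, $\lambda=1$. The Fourier transform of $b_f(\cdot,\theta)$ is at most $T(b_f)/|\tau|$, and it vanishes outside $1/2\le|\tau|\le2$. So the energy is at most $CT(b_f)^2$. For $L\ge8$, apply Lemma 2 with the largest power of 4 not exceeding $L/2$. For smaller $L$ a constant suffices, since the oscillation of $f$ is at most $\pi T(b_f)$. □

**Proof of Lemma 4:** The number $|\Delta|$ is unchanged when the indices are permuted. It is also unchanged when the same vector is subtracted from all $v_i$, because

$$\sin(\theta_2-\theta_3)\omega_1+\sin(\theta_3-\theta_1)\omega_2+\sin(\theta_1-\theta_2)\omega_3=0.$$

Write $d=\operatorname{diam}\{v_1,v_2,v_3\}$.

(a) Each instance of the first two conditions in (9) excludes a set of measure at most $C\delta$. For the third condition, let $\theta_3$ be the new direction and assume $d>0$. Let $z$ solve $\omega_i\cdot(z-v_i)=0$ for $i=1,2$. Then

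$$\Delta=\sin(\theta_1-\theta_2)\,\omega_3\cdot(v_3-z).$$

For $i=1,2$ we have $|v_3-z|\ge|\omega_i\cdot(v_3-v_i)|\ge\delta|v_3-v_i|$. Hence $|v_3-z|\ge\delta d/2$, and this instance also excludes measure at most $C\delta$. There are at most $CL^{14}$ instances in all.

(b) Subtracting $x$ from the $v_i$ gives $|\Delta|\le3s$, so $d\le3s/\delta^3$. Hence $|\omega_i\cdot(x-v_1)|\le4s/\delta^3$ for $i=1,2$. The first condition in (9) now gives $|x-v_1|\le8s/\delta^4\le Qs$. The same argument applies to $v_2$ and $v_3$. □

**Proof of Lemma 5:** Follow the proof of Lemma 2 with $h^0_\nu=h_\nu$, so that $Bb^k_\nu=P_kh_\nu^k$ for every $k$. Since $|h^k_\nu|>A_k$ wherever it is nonzero,

$$\sum_\nu\|h_\nu^k\|_1\le E_k/A_k\le A_kL^2.\tag{12}$$

By (7), the sampling density at step $k$ is at most $C(1+E_k/A_k^2)\le CL^2$. Draw the directions one at a time. By Lemma 4(a), the probability that this step repeats a direction or destroys genericity is at most $CL^{-3}$. We can therefore keep (a) together with the bound on the energy.

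Claim (b) follows from (5). Claim (d) holds because every operation is either linear in each coordinate or a multiplication by a scalar function.

We show by induction that $h_\nu^k$ vanishes outside the $w_k$-neighborhood of $V_\nu$, where $w_k=Q^{2k+1}$. This holds for $k=0$. As $L$ is large and $k\le K$, the kernel of $P_k$ and the functions $\kappa_k,\kappa_k'$ are at most $L/(1+|\cdot|^2)$. Also $1/(n_k\varrho)\le2$. By (6) and (12), a profile of step $k$ has variation at most $2\pi L^3A_k$, and

$$|g_{\nu,\theta}(t)|\le2L^3A_k/Q^2\qquad\text{if }\operatorname{dist}(t,\omega_\theta\cdot V_\nu)>2w_k.\tag{13}$$

This gives (c) for step $k$.

Now let $\operatorname{dist}(y,V_\nu)>2Qw_k$. By Lemma 4(b), inequality (13) applies at $t=\omega_\theta\cdot y$ for all but two directions. Each exceptional direction contributes at most $A_k/12$. Moreover, $|P_kh_\nu^k(y)|\le L^3A_k/Q^2$. So $|Y^k_\nu(y)|\le A_k$ and $h^{k+1}_\nu(y)=0$. Since $2Qw_k\le w_{k+1}$, the induction is complete. □

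**Proof of Proposition 6:** Let $V$ be the set of intersection points of the lines. There are at most $M$ lines, so $|V|\le L^4$. The separation of the directions gives

$$|\ell(x)|,|\ell'(x)|\le s,\ \ \ell\ne\ell'\quad\Longrightarrow\quad\operatorname{dist}(x,\ell\cap\ell')\le L^2s.\tag{14}$$

Using Lemma 4(a), choose a generic set $\Theta_0$ with one direction in each interval $[(l-1)\pi/L,\,l\pi/L)$. Let $\theta'_\ell\in\Theta_0$ lie in the same interval as $\theta_\ell$, and let $\omega'_\ell$ be its unit vector. At most $2M/L$ lines share one $\theta_\ell'$.

Fix an odd function $S$ with $S(\infty)=1$, whose derivative is a Schwartz function with spectrum in $[-1/2,1/2]$. Then $\psi(t)=S(2t)-S(t)$ is an odd Schwartz function with spectrum in $[-1,1]$, and

$$\sum_{j=j_1}^{j_2}\psi(2^jt)=S(2^{j_2+1}t)-S(2^{j_1}t),\qquad\sum_{j\in\mathbf Z}\psi(2^jt)=\operatorname{sgn}t.\tag{15}$$

The series converges absolutely. We also use the first identity with infinite limits.

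*Step 1: Clusters.* Put $\Lambda=Q^2w$. For $j\in\mathbf Z$, join two points of $V$ if their distance is at most $\Lambda2^{-j}$. A *cluster of level $j$* is a pair $\nu=(j,Z)$, where $Z$ is a connected component of this graph. The diameter of $Z$ is at most $L^4\Lambda2^{-j}$. The clusters that contain a given point of $V$ form a *chain*.

From each cluster pass to a subcluster of the next level with the most points, breaking ties by a fixed rule. Repeating this leads to a single point $p_\nu$, the *pivot* of $\nu$. It is also the pivot of every later cluster that contains it. When the pivot changes along a chain, the number of points is at least halved. Hence a chain has at most $C\log L$ pivots, and each occupies an interval of levels.

A line $\ell$ is called

- *central* for $\nu=(j,Z)$ if $2^j|\ell(p_\nu)|\le L^{-2}$;
- *remote* if $2^j|\ell(p_\nu)|>3L^4\Lambda$;
- *active* otherwise.

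For a given pivot, a line is active on at most $C\log\Lambda$ levels. So each line is active for at most

$$J=C\log^3L$$

clusters of any chain. In all, at most $L^7$ clusters have an active line.

*Step 2: The active lines.* For each such cluster $\nu=(j,Z)$, use the variable $y=2^jx$ and put $V_\nu=2^jZ$. Let $u_\nu(y)\in\mathbf R^{\mathcal L}$ have coordinate $\psi(2^j\ell(x))$ if $\ell$ is active, and 0 otherwise. Put

$$A=C_1\sqrt{M/L}\,(\log L)^{5/4},$$

where $C_1$ is a large absolute constant. Then $A\le L$ for large $L$. Let $h_\nu$ equal $u_\nu$ on the set where $|u_\nu|>A$ and $\operatorname{dist}(y,V_\nu)\le\Lambda/2$, and let it vanish elsewhere.

Take a point of this set, and call $\ell$ *close* if $2^j|\ell(x)|\le L^2$. The lines that are not close contribute at most 1 to $|u_\nu|^2$. Since $\psi$ is bounded and $A$ is large,

$$\sum_{\ell\ne\ell'\text{ close}}u_{\nu,\ell}^2\,u_{\nu,\ell'}^2\ge A^2|u_\nu|^2/8.$$

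By (14), two close lines meet within distance $L^42^{-j}$ of $x$. Their intersection is thus within $\Lambda2^{-j}$ of $Z$, so it belongs to $Z$. This shows that $h_\nu$ vanishes outside the $Q$-neighborhood of $V_\nu$. It also gives

$$\|h_\nu\|_2^2\le\frac C{A^2}\sum\frac1{|\sin(\theta_\ell-\theta_{\ell'})|},$$

where the sum is over pairs of active lines that meet in $Z$. Each pair occurs for at most $J$ clusters. Therefore

$$\sum_\nu\|h_\nu\|_2^2\le\frac{CJM^2\log L}{A^2}\le\frac{A^2L^2}{C_0^2\log L},$$

provided $C_1$ is large. Lemma 5 now supplies $\Theta_1$ and the sums $G_\nu$. Put $\Theta=\Theta_0\cup\Theta_1$.

Since $P_0u_\nu=u_\nu$, the difference $d_\nu=u_\nu-G_\nu$ satisfies

$$d_\nu=P_0(u_\nu-h_\nu)+(P_0h_\nu-G_\nu).$$

The function $u_\nu-h_\nu$ is at most $A$ within distance $\Lambda/2$ of $V_\nu$, and at most $C\sqrt M$ everywhere. The second term is at most $CA$ and has spectrum in $\{|\xi|\le4\}$. The kernel bounds and Bernstein's inequality therefore give $|d_\nu|+|\nabla d_\nu|\le CA$ within distance $\Lambda/4$ of $V_\nu$.

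To remove the error at $\tilde p=2^jp_\nu$, put

$$F_\nu(y)=G_\nu(y)+\frac{d_\nu(\tilde p)}L\sum_{\theta\in\Theta_0}\max\{0,\,1-|\omega_\theta\cdot(y-\tilde p)|\}.$$

Only active lines have nonzero coordinates in $F_\nu$, and

$$|u_\nu(y)-F_\nu(y)|\le CA\min(1,|y-\tilde p|)\qquad\text{if }\operatorname{dist}(y,V_\nu)\le\Lambda/4.\tag{16}$$

Write $g_{\nu,\theta}$, $\theta\in\Theta$, for the profiles of $F_\nu$. They all satisfy Lemma 5(c). For every $\theta$ and every chain,

$$\sum_{\nu\text{ in the chain}}\sup|g_{\nu,\theta}|^2\le CJA^2.\tag{17}$$

For $\theta\in\Theta_1$ this follows from Lemma 5(b). For $\theta\in\Theta_0$ the sum has at most $MJ$ terms, each at most $CA^2/L^2$.

*Step 3: The approximants.* Define

$$R_\ell(x)=\sum_{\nu:\ \ell\text{ central}}\psi\big(2^j\omega'_\ell\cdot(x-p_\nu)\big)+\sum_{\nu:\ \ell\text{ active}}F_{\nu,\ell}(2^jx),\tag{18}$$

where $j$ is the level of $\nu$. In the first sum, the terms with a given pivot occupy an interval of levels. By (15), they add up to a profile of variation at most $C$. Together with Lemma 5(c), this bounds all variations by $L^C$.

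*Step 4: The clusters that affect a point.* Fix $x\notin V$. Call $(j,Z)$ *near* if $\operatorname{dist}(x,Z)\le\Lambda2^{-j}/4$, and *far* otherwise. Let $v$ be a point of $V$ nearest to $x$. Let $j_0$ be the largest integer with $|x-v|\le\Lambda2^{-j_0}/4$. The near clusters are exactly those in the chain of $v$ with level at most $j_0$.

Say that $\theta\in\Theta$ *reaches* $x$ from a far cluster $(j,Z)$ if $|\omega_\theta\cdot(x-v')|\le w2^{-j}$ for some $v'\in Z$. We need two facts.

First, at most two directions reach $x$ from far clusters. If three did, apply Lemma 4(b) with $s=w2^{-j}$, where $j$ is the smallest of the three levels. The cluster of that level would then be near.

Second, the far clusters from which one direction reaches $x$ lie in a single chain. Indeed, take two of them, $(j,Z)$ and $(j',Z')$ with $j\le j'$, and let $v',v''$ be the corresponding points. By (9), $|v'-v''|\le2w2^{-j}/\delta\le\Lambda2^{-j}$. So $Z'\subset Z$. The clusters are thus nested, and they have a common point because $V$ is finite.

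*Step 5: The error.* By (15) and (18), the vector $(\operatorname{sgn}\ell(x)-R_\ell(x))_\ell$ splits into six parts.

(i) *The terms $\psi(2^j\ell(x))$ with $j>j_0$.* Their sum is at most $C(1+2^{j_0+1}|\ell(x)|)^{-4}$. By (14) and the choice of $j_0$, at most one line has $2^{j_0+1}|\ell(x)|\le L^2$. This part has length at most $C$.

(ii) *Remote lines in near clusters.* For a near cluster,

$$2^j|x-p_\nu|\le2L^4\Lambda.\tag{19}$$

So a remote line has $2^j|\ell(x)|\ge\Lambda$. For each line, these terms sum to at most $C/\Lambda$. This part has length at most $C$.

(iii) *Central lines in near clusters.* Fix a pivot $p$ of the near clusters, and put $t=\omega_\ell\cdot(x-p)$ and $t'=\omega'_\ell\cdot(x-p)$. We must add $\psi(2^j\ell(x))-\psi(2^jt')$ over an interval of levels. Replacing $\ell(x)$ by $t$ costs at most $C\sum_j2^j|\ell(p)|\le CL^{-2}$. The remaining sum telescopes by (15).

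Since $S$ and $sS'(s)$ are bounded, we have $|S(\lambda t)-S(\lambda t')|\le C\min(1,|t-t'|/|t|)$ for all $\lambda>0$. With $e=(x-p)/|x-p|$, this is at most

$$C\min\big(1,\,1/(L|\omega_\ell\cdot e|)\big).$$

The directions are $\pi/M$-separated, so the squares of these numbers sum to at most $CM/L$. Adding over the pivots gives length at most $C\sqrt{M/L}\,\log L$.

(iv) *Active lines in near clusters.* Each coordinate occurs at most $J$ times. By the Cauchy–Schwarz inequality and (16), the squared length is at most

$$CJA^2\sum_{\nu\text{ near}}\min(1,2^j|x-p_\nu|)^2.$$

By (19), each pivot contributes at most $C\log\Lambda$ to this sum. So the length is at most $CJA$.

(v) *Central lines in far clusters.* The far clusters with pivot $p$ occupy the levels $j\ge j_1$, for some finite $j_1=j_1(p)$. By (15), their contribution to coordinate $\ell$ is at most

$$C\big(1+2^{j_1}|\omega_\ell'\cdot(x-p)|\big)^{-4}.$$

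This is at most $L^{-50}$ unless $\theta'_\ell$ reaches $x$ from the cluster of level $j_1$ with pivot $p$. By Step 4, the exceptions involve at most $4M/L$ lines, and at most $C\log L$ pivots for each line. The length is at most $C\sqrt{M/L}\,\log L$.

(vi) *Active lines in far clusters.* By Lemma 5(c), the pairs $(\nu,\theta)$ for which $\theta$ does not reach $x$ from $\nu$ contribute at most $3L^8\cdot L^{-50}$ in total. The other pairs involve at most two directions, and one chain for each. In a chain every coordinate occurs at most $J$ times. By the Cauchy–Schwarz inequality and (17), the length is at most $CJA$.

The six parts together have length at most $CJA=C\sqrt{M/L}\,(\log L)^{17/4}$. □

**Proof of Theorem 7:** Let $L$ first be a large power of 4. We approximate $f=Bb$ by $O(L\log L)$ plane waves. Up to an additive constant, which can be absorbed in any profile,

$$f(x)=\frac12\int_0^\pi\!\!\int\operatorname{sgn}(\omega_\theta\cdot x-t)\,d_tb(t,\theta)\,d\theta.$$

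*Sampling.* Let $M=L^2$. Independently for $i=1,\dots,M$, choose $\theta_i$ uniformly in $[(i-1)\pi/M,\,i\pi/M)$. Choose $t_i$ according to the normalized measure $|d_tb(\cdot,\theta_i)|$, or arbitrarily if that measure is zero. Let $c_i$ be $\frac\pi2\operatorname{Var}b(\cdot,\theta_i)$ times the sign of $d_tb$ at $t_i$. With $\ell_i(x)=\omega_{\theta_i}\cdot x-t_i$, the function

$$f_M=\frac1M\sum_{i=1}^Mc_i\operatorname{sgn}\ell_i,\qquad|c_i|\le\pi/2,\tag{20}$$

has expectation $f$.

The vector $(\operatorname{sgn}\ell_i(x))_i$ takes at most $CM^2$ values. Symmetrization and Hoeffding's inequality therefore bound the expected supremum of $|f-f_M|$ over rational points by $C\sqrt{\log M/M}$. Since $f$ is continuous, some outcome satisfies $|f-f_M|\le C\sqrt{\log L}/L$ off the lines.

*Halving.* Let $M$ be a power of 2 with $2L\le M\le L^2$. Suppose that $f_M$ has the form (20), with one direction in each of the $M$ intervals. Keeping one line from each pair $\ell_{2i-1},\ell_{2i}$ gives a function $f_{M/2}$ of the same form, and

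$$f_M-f_{M/2}=\frac1M\sum_{i=1}^{M/2}\sigma_i\,(c_{2i-1}\operatorname{sgn}\ell_{2i-1}-c_{2i}\operatorname{sgn}\ell_{2i}).\tag{21}$$

The signs $\sigma_i=\pm1$ record which lines are kept.

Before choosing the signs, apply Proposition 6 separately to the even-numbered and the odd-numbered lines. Put $e_\ell=\operatorname{sgn}\ell-R_\ell$. Each profile in $e_\ell$ has variation at most $L^C$. It can therefore be cut at $L^C$ points so that its oscillation between cuts is at most $L^{-4}$. The cut points define at most $L^C$ lines. These divide the plane into at most $L^C$ open cells, and $\sum_\ell|e_\ell(x)-e_\ell(x')|\le1$ whenever $x,x'$ lie in one cell.

In each cell take a point that lies on none of the $\ell_i$. Choose the $\sigma_i$ at random and apply Hoeffding's inequality at these points. For some choice of signs, replacing each $\operatorname{sgn}\ell$ by $R_\ell$ changes (21) by at most

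$$\frac CM\sqrt{\log L}\,\sqrt{M/L}\,(\log L)^{17/4}=\frac{C(\log L)^{19/4}}{\sqrt{ML}}$$

almost everywhere. The replacement uses at most $6L$ directions.

*Conclusion.* Do this for $M=L^2,L^2/2,\dots,2L$. The remaining function $f_L$ is itself a sum of $L$ plane waves. We obtain a sum of at most $L+6L\log_2L$ bounded plane waves that differs from $f$ by at most $C(\log L)^{19/4}/L$ almost everywhere.

Convolve this sum with a narrow smooth probability density. The directions are unchanged and the profiles become continuous. Since $f$ is uniformly continuous, the bound now holds everywhere, with an arbitrarily small loss.

Finally, given a large number $L'$ of plane waves, choose $L$ of order $L'/\log L'$. The error is at most $C(\log L')^{23/4}/L'$. For bounded $L'$ a constant suffices. □

**Proof of Theorem 8:** *Spectrum and variation.* We have

$$\hat\varphi_\epsilon(\xi)=m^{-1}\,\hat a_1(\xi_1+s_\epsilon\xi_2)\,\hat a_2(\xi_2/m)\,e^{-it_\epsilon\xi_2}.$$

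On its support, $m\le|\xi_2|\le2m$ and $|\xi_1/\xi_2+s_\epsilon|\le1/(4m)$. So the spectrum of $f_0$ lies in $\{m\le|\xi|\le4m\}$. Every line through the origin meets at most one of these supports.

Write $\omega_\theta=(\gamma_1,\gamma_2)$. If $\mathbf R\omega_\theta$ meets no support, then $b_{f_0}(\cdot,\theta)=0$. If it meets the support with index $\epsilon$, the substitution $\tau=mu$ in (4) gives

$$b_{f_0}(t,\theta)=\frac1{4\pi^2}\int|u|\,\hat a_1\big(m(\gamma_1+s_\epsilon\gamma_2)u\big)\,\hat a_2(\gamma_2u)\,e^{imu(t-t_\epsilon\gamma_2)}\,du.$$

Here $m|\gamma_1+s_\epsilon\gamma_2|\le1/4$ and $|\gamma_2|\ge1/\sqrt2$. The factor in front of the exponential is therefore supported in $1\le|u|\le3$, and each of its derivatives is uniformly bounded. Variation does not change under affine substitutions in $t$, so $T(b_{f_0})\le C$. The data of $f_0(Rx)$ are $b_{f_0}(Rt,\theta)$. Hence $T(b_f)\le1$ for small $c$ and every $R$.

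*The Besicovitch set.* Let $U$ be the set of $x$ such that $|x_1|\le\sqrt q$ and $|x_2-y_\epsilon(x_1)|\le q/m$ for some $\epsilon$. We claim that its vertical sections satisfy

$$|U_{x_1}|\le C(1+x_1^2)/q.\tag{22}$$

Choose $u_0\in[0,1/2]$ with $X(u_0)=x_1$, and put $r=\lfloor qu_0\rfloor$. The function $X$ is Lipschitz, and $|X'|\le2\pi(1+X^2)\le4\pi q$. For $i>r$ and $u_0\le u\le i/q$ it follows that $|X(u)|\le|x_1|+4\pi(i-r)$. Consequently

$$|X(i/q)-x_1|\le C(i-r)^3(1+x_1^2)/q.$$

Grouping the lines by their first $r$ digits gives

$$|U_{x_1}|\le2^r\Big(\sum_{i>r}2^{-i}|x_1-X(i/q)|+\frac{2q}m\Big).$$

Since $r\le q/2$, this proves (22).

*The test function.* Take any $L$ directions $\theta_l$. Let $I$ be the set of $\epsilon$ for which the spectrum of $\varphi_\epsilon$ misses all the lines $\mathbf R\omega_{\theta_l}$. Then $|I|\ge m-L\ge m/2$. Put $\varphi=\sum_{\epsilon\in I}\varphi_\epsilon$.

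The $\varphi_\epsilon$ have disjoint spectra, and so do the functions $(1+x_1^2)\varphi_\epsilon$. Their squared $L_2$ norms are constant multiples of $1/m$. By orthogonality,

$$\int f_0\,\varphi\ge\frac cm,\qquad\int(1+x_1^2)^2\varphi^2\le C.$$

By the Cauchy–Schwarz inequality and (22),

$$\int_U|\varphi|\le C\Big(\int_U\frac{dx}{(1+x_1^2)^2}\Big)^{1/2}\le\frac C{\sqrt q}.$$

The decay of $a_1$ and $a_2$ shows that the integral of each $|\varphi_\epsilon|$ outside $U$ is at most $C/(mq)$. Thus $\|\varphi\|_1\le C/\sqrt q$, and

$$\int f_0\,\varphi\ge2\varepsilon_0\|\varphi\|_1,\qquad\varepsilon_0=c\sqrt q/m.\tag{23}$$

The number $\varepsilon_0$ does not depend on the directions.

*Passage to a disc.* Suppose that for every integer $R\ge1$ some sum $F_R$ of $L$ continuous plane waves satisfies $|f_0-F_R|\le\varepsilon_0$ on $R\mathbb D$. Along a subsequence, the directions converge modulo $\pi$ to some $\theta_1,\dots,\theta_L$, and $F_R\mathbf 1_{R\mathbb D}$ converges weak-star in $L_\infty$ to a function $F$. Then $\|f_0-F\|_\infty\le\varepsilon_0$.

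A plane wave is annihilated, as a distribution, by the derivative perpendicular to its direction. So $F_R$ is annihilated by a product of $L$ such derivatives. In the limit, $F$ is annihilated by

$$D=\prod_{l=1}^L(\omega_{\theta_l}^\perp\cdot\nabla).$$

Form $\varphi$ for the limiting directions. Its spectrum is compact and misses the zeros of the symbol of $D$. Hence $\varphi=D\zeta$ for a Schwartz function $\zeta$, and $\int F\varphi=0$. This gives $\int f_0\varphi\le\varepsilon_0\|\varphi\|_1$, which contradicts (23).

So $\operatorname{err}_L(f_0,R\mathbb D)\ge\varepsilon_0$ for all large $R$. Dilating by $R$ and recalling that $2L\le2^q=m<4L$ completes the proof. □

**Proof of Corollary 9:** A network (3) is a sum of $N$ continuous plane waves, so (a) follows from Theorem 8.

For (b) we use a theorem of Maiorov and Pinkus [22]. It provides a real analytic, strictly increasing sigmoid $\phi$ such that every sum of $L$ continuous plane waves can be approximated uniformly on the unit ball, to any accuracy, by a network with $3L$ units $\phi$. Combine this with Theorem 7 for $L=\lfloor N/3\rfloor$. □
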